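# Transient Error and Complexity of the Block Newton Method for 1D Shallow Neural Network Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block Newton (BN) method for one-dimensional shallow ReLU networks is known to converge near a nondegenerate minimizer. In practice it is started from a uniform mesh and stopped early. We determine its error in that regime for the Poisson problem with a class of singular solutions that includes $x^\alpha$, $1/2<\alpha<1$. With mesh size $h$, the error after $k$ undamped iterations is, up to constants, the error that the uniform mesh would have if the singularity were cut off at distance $h\sqrt{k+1}$. For $k\approx\tau h^{-2}$, the leading constant is given exactly by the heat flow of $|u''|^{2/3}$. Hence the method reaches an asymptotically optimal network, but for $x^\alpha$ with $\alpha>5/6$ it is less efficient than uniform refinement. A cascadic arrangement of BN steps attains the optimal order with $n$ neurons in $\mathcal O(n)$ operations in total.

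**Key words.** Neural network, Ritz method, free-knot splines, Newton's method, global convergence, cascadic iteration

## 1. Introduction

A shallow ReLU network on $I=(0,1)$ that vanishes at the origin has the form
$$
v(x;\mathbf c,\mathbf b)=\sum_{i=0}^n c_i\,\sigma(x-b_i),\qquad 0=b_0<b_1<\dots<b_n<b_{n+1}=1,
$$
where $\sigma(t)=\max\{0,t\}$. It is a linear spline on a mesh of $N=n+1$ cells with movable breakpoints. Moving them is most valuable for singular functions [2]. For $u=x^\alpha$ with $1/2<\alpha<1$, the error in the $H^1$ seminorm $|\cdot|_1$ has order $N^{-(\alpha-1/2)}$ on the uniform mesh and order $N^{-1}$ on the best mesh.

Cai, Doktorova, Falgout, and Herrera [3, 4] proposed to find the breakpoints by alternating Newton steps in $\mathbf c$ and $\mathbf b$, at a cost of $\mathcal O(n)$ per iteration. In [5] they proved that this block Newton (BN) method converges locally at a minimizer with positive definite Hessian. Cai and Herrera [6] extended the criterion to semilinear problems. These results concern an unspecified neighborhood of the minimizer. The computations in [3, 5], however, start from the uniform mesh, which is far from optimal precisely when free breakpoints are useful.

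We therefore ask: *what is the error after $k$ iterations from the uniform mesh, and is moving that mesh cheaper than refining it?* We answer both questions for the Poisson problem when $|u''|$ is monotone and has at most an algebraic singularity. With $h=1/N$, the $k$th iterate of the undamped method satisfies
$$
|u-u_n^{(k)}|_1^2\asymp h^2\int_0^1u''(\max\{x,x_k\})^2\,dx,\qquad x_k=\min\{1,h\sqrt{k+1}\}, \tag{1.1}
$$
uniformly in $n$, $k$, and $u$ (Theorem 3.7). For $k=\lfloor\tau N^2\rfloor$ we identify the limits of the mesh and of the scaled error (Theorem 3.8). For $u=x^\alpha$, the best error available with work $W$ then has order $W^{-\max\{\alpha-1/2,\,1/3\}}$ (Corollary 4.1). Interleaving BN steps with uniform bisection improves this to the optimal order $W^{-1}$ (Theorem 4.3).

The closest work outside the BN literature concerns quantization. If the $\mathbf b$-block were solved exactly, the method would be Lloyd's algorithm [16] for the distribution of $u'$. For $x^\alpha$ this distribution has unbounded support and a polynomial tail. Convergence and local contraction factors of Lloyd's algorithm are studied in [10, 13]. Its diffusive behavior for a constant density is well known; see, e.g., [8]. A continuum limit of the quantization gradient flow, which is a nonlinear diffusion, is obtained in [7]. Our limit equation is a moving mesh PDE of the kind treated in [11].

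The optimal error constant goes back to [18]; see [12] for limits of optimal Ritz meshes. The cascadic scheme combines the splitting initialization of [15] with the iteration schedule of [1]. Multilevel quantization methods appear in [9, 14], and [9] proves uniform convergence for smooth perturbations of a constant density. Our results differ from these in covering the whole transient of the Newton iteration, from above and below, for singular solutions.

Section 2 states the problem and the iteration. Section 3 proves feasibility, the estimate (1.1), and the continuum limit. Section 4 treats cost, the cascadic method, and the boundary penalty. Section 5 concludes.

## 2. Block Newton Method

Consider
$$
-u''=f\ \text{ in } I,\qquad u(0)=0,\qquad u'(1)=\beta,
$$
with Ritz functional $J(v)=\frac12\int_0^1(v')^2-\int_0^1fv-\beta v(1)$. These are the boundary conditions of [6]. The penalized Dirichlet condition of [5] is discussed in Section 4.3. Set $w=u''$ and fix $\alpha\in(1/2,1)$.

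- **Curvature Assumption:** $w\in C^1(0,1]$ is positive and nonincreasing, and $x^{2-\alpha}w(x)$ is nondecreasing.

The sign of $u$ does not affect the breakpoints. Thus the assumption covers $x^a$ and $(x+\varepsilon)^a-\varepsilon^a$ for $\alpha\le a\le2$, $a\ne1$, $\varepsilon>0$, as well as $x\log x$. The admissible functions $w$ form a convex cone.

Unless stated otherwise, the constants $C$ and those implied by $\asymp$ depend only on $\alpha$. Let $\kappa=2\alpha-1$ and $G(x)=x^3w(x)^2$. For $0<x\le y\le1$,
$$
1\le\frac{w(x)}{w(y)}\le\Big(\frac yx\Big)^{2-\alpha}\le\Big(\frac yx\Big)^{3/2},
\qquad
\Big(\frac xy\Big)^3\le\frac{G(x)}{G(y)}\le\Big(\frac xy\Big)^{\kappa}. \tag{2.1}
$$
In particular $u\in H^1(I)$, and $J(v)-J(u)=\frac12|u-v|_1^2$ for every network $v$.

For a cell $(x,y)$ of length $d$, let $s(x,y)$ be the mean of $u'$ and let $e(x,y)=\int_x^y(u'-s)^2$. Define
$$
L(x,y)=s-u'(x)=d\int_0^1(1-t)\,w(x+td)\,dt,\qquad
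R(x,y)=u'(y)-s=d\int_0^1t\,w(x+td)\,dt,
$$
where $L$ is used only for $x>0$. Then $\partial_xe=-L^2$ and $\partial_ye=R^2$.

A *mesh* is a vector $\mathbf b$ with $0=b_0<b_1<\dots<b_N=1$. We write
$$
h_j=b_{j+1}-b_j,\quad w_j=w(b_j),\quad e_j=e(b_j,b_{j+1}),\quad L_j=L(b_j,b_{j+1}),\quad R_j=R(b_{j-1},b_j).
$$

We use the nonlinear Gauss–Seidel scheme of [5, 6]. Since $J$ is quadratic in $\mathbf c$, the Newton step in $\mathbf c$ returns the Ritz solution on the current mesh, which is the interpolant of $u$. Its squared error is $E(\mathbf b)=\sum_{j=0}^ne_j$, and $c_j=L_j+R_j>0$ for $j\ge1$. If this $\mathbf c$ is kept and the mesh is changed to $\tilde{\mathbf b}$, differentiation in the breakpoints gives
$$
|u-v(\cdot;\mathbf c,\tilde{\mathbf b})|_1^2=E(\mathbf b)+2\sum_{j=1}^nc_j\int_{b_j}^{\tilde b_j}\Big(u'(t)-u'(b_j)-\frac{L_j-R_j}2\Big)dt. \tag{2.2}
$$
Hence the $\mathbf b$-block of the Hessian is $\mathcal H_{22}=\operatorname{diag}(c_jw_j)$, and the BN method reads
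$$
\mathbf b^{(k+1)}=\mathbf b^{(k)}+\mathbf p(\mathbf b^{(k)}),\qquad p_j=\frac{L_j-R_j}{2w_j},\qquad b_j^{(0)}=jh. \tag{2.3}
$$
Let $D(\mathbf b)=\sum_jc_jw_jp_j^2$ be the squared Newton decrement. We denote by $u_n^{(k)}$ the Ritz solution on $\mathbf b^{(k)}$, and by $E_k$ and $D_k$ the values of $E$ and $D$ there.

**Lemma 2.1.** *For every cell $(x,y)$,*
$$
\tfrac12w(y)d\le L,R\le\tfrac12w(x)d,\qquad R\le w(y)d/\alpha, \tag{2.4}
$$
$$
\tfrac1{12}w(y)^2d^3\le e\le\tfrac1{12}w(x)^2d^3,\qquad e\le w(y)^2d^3/(\kappa\alpha^2), \tag{2.5}
$$
$$
\kappa e\le yR^2-xL^2. \tag{2.6}
$$
*The last inequality in (2.4) is strict if $x>0$. If $x=0$, the bounds involving $L$ or $w(x)$ in (2.4)–(2.5) are omitted, and $xL^2$ means $0$.*

*Proof.* We have
$$
e=\frac{d^3}2\int_0^1\!\!\int_0^1\Big(\int_t^{t'}w(x+rd)\,dr\Big)^2dt\,dt'.
$$
Moreover $w(y)\le w(x+rd)\le w(x)$. Since $x+rd\ge ry$, also $w(x+rd)\le r^{\alpha-2}w(y)$, strictly if $x>0$ and $r<1$. Inserting these bounds in the formulas for $L$, $R$, and $e$ gives (2.4) and (2.5).

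Because $3-\kappa=2(2-\alpha)$, the formula for $e$ shows that $t^{-\kappa}e(tx,ty)$ is nondecreasing in $t\in(0,1]$. Differentiating at $t=1$ gives (2.6). ∎

## 3. Convergence Analysis

### 3.1. Feasibility

We begin with a descent estimate on arbitrary meshes. Let $\eta_\alpha=\min\{1,4\alpha/(2+\alpha)\}$. Then $\eta_\alpha>4/5$, and $\eta_\alpha=1$ for $\alpha\ge2/3$.

**Lemma 3.1.** *If $\mathbf b$ is a mesh and $0<\eta\le\eta_\alpha$, then $\mathbf b+\eta\mathbf p$ is a mesh and $E(\mathbf b+\eta\mathbf p)\le E(\mathbf b)-\eta D(\mathbf b)/13$.*

*Proof.* By (2.4), $-h_{j-1}/(2\alpha)<p_j<h_j/4$. So cell $j$ shrinks by less than $\eta h_j(\frac14+\frac1{2\alpha})\le h_j$. By (2.2),
$$
E(\mathbf b+\eta\mathbf p)\le E(\mathbf b)-2\eta\sum_jc_jw_jp_j^2(1-\eta I_j),\qquad I_j=\int_0^1(1-t)\frac{w(b_j+t\eta p_j)}{w_j}\,dt.
$$
If $p_j\ge0$, then $I_j\le1/2$. If $p_j<0$, then $\eta|p_j|/b_j\le2/(2+\alpha)<4/5$, and (2.1) gives
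$$
I_j\le\int_0^1(1-t)(1-4t/5)^{-3/2}dt=2(1+5^{-1/2})^{-2}<0.96.
$$
In both cases $2(1-\eta I_j)>1/13$. ∎

Call a mesh *left-leaning* if $p_j\le0$ for all $j$. The uniform mesh is left-leaning by (2.4). On such meshes the full Newton step never overshoots, for any $\alpha>1/2$.

**Lemma 3.2.** *If $\mathbf b$ is left-leaning, then every $\tilde{\mathbf b}$ with $b_j+p_j\le\tilde b_j\le b_j$ for all $j$ is a left-leaning mesh. Moreover, $E(\mathbf b+\mathbf p)\le E(\mathbf b)-D(\mathbf b)/26$.*

*Proof.* Since $|p_j|<h_{j-1}$, we have $\tilde b_{j-1}\le b_{j-1}<\tilde b_j$. Thus $\tilde{\mathbf b}$ is a mesh. The function
$$
g(x,y,z)=R(x,y)-L(y,z)=2u'(y)-s(x,y)-s(y,z)
$$
is nonincreasing in $x$ and in $z$. To control its dependence on $y$, let $x<\tilde y\le y<z$. First,
$$
\frac d{dt}\big(tR(x,t)\big)=tw(t)+\Big(1-\frac t{t-x}\Big)R(x,t)\le tw(t).
$$
Second, $s(\tilde y,z)\le s(y,z)$ implies $\tilde yL(\tilde y,z)\le yL(y,z)+\tilde y\int_{\tilde y}^yw$. Third, by (2.1),
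$$
\int_{\tilde y}^y(t+\tilde y)w(t)\,dt\le y^{3/2}w(y)\int_{\tilde y}^y(t+\tilde y)t^{-3/2}dt=2yw(y)(y-\tilde y).
$$
Together these give
$$
\tilde y\,g(x,\tilde y,z)\ge y\big[g(x,y,z)-2w(y)(y-\tilde y)\big].
$$
Since $g(b_{j-1},b_j,b_{j+1})=2w_j|p_j|\ge2w_j(b_j-\tilde b_j)$, we obtain
$$
g(\tilde b_{j-1},\tilde b_j,\tilde b_{j+1})\ge g(b_{j-1},\tilde b_j,b_{j+1})\ge0.
$$
Hence $\tilde{\mathbf b}$ is left-leaning.

It follows that $\partial E/\partial b_j=R_j^2-L_j^2\ge0$ at all such $\tilde{\mathbf b}$. Therefore $E(\mathbf b+\mathbf p)\le E(\mathbf b+\mathbf p/2)$, and Lemma 3.1 with $\eta=1/2$ completes the proof. ∎

**Lemma 3.3.** *There is an integer $Q=Q(\alpha)\ge1$ such that every left-leaning mesh satisfies*
$$
R_j\le\frac{Qb_jw_j}j,\qquad h_j\le\frac{Qb_j}j,\qquad 0\le\frac{h_j-h_{j-1}}4-p_j\le\frac{Qb_j}{j^2} \tag{3.1}
$$
*for $1\le j\le n$. The first bound also holds for $j=N$.*

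*Proof.* Let $\lambda_j=L_j/(b_jw_j)$, $\rho_j=R_j/(b_jw_j)$, and $t_j=b_{j+1}/b_j$. Parametrize cell $j$ by $b_jr$ in $L_j$ and by $b_{j+1}/r$ in $R_{j+1}$. Then (2.1) gives $\lambda_j\ge A(t_j)$ and $\rho_{j+1}\le B(t_j)$, where
$$
A(t)=\int_1^t\frac{t-r}{t-1}\,r^{\alpha-2}dr,\qquad B(t)=\int_1^t\frac{t-r}{t-1}\,r^{-1-\alpha}dr.
$$
Since $\alpha>1/2$, the continuous function $1/B-1/A$ is positive on $(1,\infty)$. By Taylor expansion it tends to $2\kappa/3$ as $t\to1$. It tends to $\alpha-(1-\alpha)=\kappa$ as $t\to\infty$. Its infimum $\omega$ is therefore positive.

As $\lambda_j\le\rho_j$, we get $1/\rho_{j+1}\ge1/\lambda_j+\omega\ge1/\rho_j+\omega$. With $\rho_1\le1/\alpha$, this yields $\rho_j\le\min\{1/\alpha,C/j\}$, which is the first bound.

Next, $A(t_j)\le\rho_j\le1/\alpha<1/(1-\alpha)=A(\infty)$, so $t_j\le t_*$ for some $t_*=t_*(\alpha)$. On $(1,t_*]$ we have $A(t)\ge t_*^{\alpha-2}(t-1)/2$. Hence $t_j-1\le C/j$, which is the second bound.

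Finally,
$$
2w_j\Big(\frac{h_j-h_{j-1}}4-p_j\Big)=\Big(\frac{w_jh_j}2-L_j\Big)+\Big(R_j-\frac{w_jh_{j-1}}2\Big).
$$
By (2.1) and (2.4), the first term on the right lies in $[0,Cw_jh_j^2/b_j]$ and the second in $[0,Cw_jh_{j-1}^2/b_j]$. For the second, use $R_j\le w_{j-1}h_{j-1}/2$ if $h_{j-1}\le b_j/2$, and $R_j\le w_jh_{j-1}/\alpha$ otherwise. Since $h_{j-1}\le2R_j/w_j\le Cb_j/j$, the third bound follows. ∎

**Theorem 3.4.** *All iterates of (2.3) are left-leaning meshes, and*
$$
(jh)^Q\le b_j^{(k+1)}\le b_j^{(k)}\le jh,\qquad h_j^{(k)}\le Qh,\qquad E_{k+1}\le E_k-D_k/26. \tag{3.2}
$$
*The iterates converge to a mesh $\mathbf b^*$ with $\mathbf p(\mathbf b^*)=\mathbf 0$, which defines a critical point of the Ritz functional.*

*Proof.* Apply Lemmas 3.2 and 3.3 inductively. The lower bound on $b_j$ follows from $b_{i+1}/b_i\le1+Q/i\le(1+1/i)^Q$ and $b_N=1$.

By monotonicity the breakpoints converge, so $\mathbf p(\mathbf b^{(k)})\to\mathbf 0$. Suppose that some cell collapses. Then for some $j$ exactly one of $h_{j-1}$ and $h_j$ tends to zero. By (2.4) and the boundedness of $w_j$, the step $p_j$ stays away from zero, a contradiction. ∎

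### 3.2. Error after $k$ iterations

The upper bound rests on a discrete Rellich-type inequality. Let $S_m=\sum_{j<m}e_j$ be the squared error on $(0,b_m)$.

**Lemma 3.5.** *For every mesh and $1\le m\le N$,*
$$
\kappa S_m\le b_mR_m^2+C\big(D\,G(b_m)\big)^{1/2}. \tag{3.3}
$$

*Proof.* Summing (2.6) over the first $m$ cells gives
$$
\kappa S_m\le b_mR_m^2+\sum_{j=1}^{m-1}b_j(R_j^2-L_j^2)=b_mR_m^2-2\sum_{j=1}^{m-1}b_jc_jw_jp_j.
$$
We may discard the terms with $p_j\ge0$. For the others, $c_j\le2R_j\le4w_jh_{j-1}$. By (2.1),
$$
\sum_{j<m,\;p_j<0}b_j^2c_jw_j\le4\sum_{j=1}^{m}G(b_j)\frac{h_{j-1}}{b_j}\le\frac{4G(b_m)}{b_m^\kappa}\sum_{j=1}^mb_j^{\kappa-1}h_{j-1}\le\frac4\kappa G(b_m).
$$
The Cauchy–Schwarz inequality now gives (3.3). ∎

The lower bound rests on a limit to the speed of the breakpoints. We prove it for the more general iteration
$$
b_j^{(k+1)}=b_j^{(k)}+\eta_j^{(k)}p_j(\mathbf b^{(k)}),\qquad 0\le\eta_j^{(k)}\le1,\qquad b_j^{(0)}=jh. \tag{3.4}
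$$
This includes arbitrary damping, and arbitrary rules for freezing breakpoints as in the reduced BN method of [5].

**Lemma 3.6.** *The iterates of (3.4) satisfy $0\le jh-b_j^{(k)}\le5Qh\lceil\sqrt{k+1}\,\rceil$.*

*Proof.* By Lemma 3.2 the iterates are left-leaning, so $y_j^{(i)}=jh-b_j^{(i)}\ge0$. Write $\Delta y_j=y_{j+1}-2y_j+y_{j-1}$. By (3.1),
$$
y_j^{(i+1)}\le y_j^{(i)}+\eta_j^{(i)}\Big(\tfrac14\Delta y_j^{(i)}+\frac{Qh}j\Big),\qquad y_0^{(i)}=y_N^{(i)}=0,\qquad y_j^{(0)}=0.
$$
The right-hand side is nondecreasing in each entry of $y^{(i)}$. Let $m=\lceil\sqrt{k+1}\,\rceil$ and
$$
Y_j^{(i)}=Qh\Big(\frac im+4\sum_{l=1}^m\frac{\min\{l,j\}}l\Big).
$$
The quantity $\frac14\Delta Y_j^{(i)}+Qh/j$ vanishes for $j\le m$ and is at most $Qh/m$ for $j>m$. Induction on $i$ gives $y_j^{(k)}\le Y_j^{(k)}\le5Qhm$. ∎

**Theorem 3.7.** *Under the Curvature Assumption, the undamped BN method (2.3) satisfies, for all $n\ge1$ and $k\ge0$,*
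$$
|u-u_n^{(k)}|_1^2\asymp\mathcal I_k:=h^2\int_0^1w(\max\{x,x_k\})^2dx,\qquad x_k=\min\{1,h\sqrt{k+1}\}.
$$
*The lower bound holds for every iteration of the form (3.4).*

*Proof. Upper bound.* For $k=0$ it follows from (2.5). For $k\ge1$, let $m=\min\{N,\lceil\sqrt{k+1}\,\rceil\}$ and
$$
Z=h^3\Big(m\,w(mh)^2+\sum_{j=m}^nw(jh)^2\Big).
$$
Since $w$ is nonincreasing and $mh\ge x_k$, we have $Z\le2\mathcal I_k$. At every iterate, (2.5), (3.1), and $b_j\le jh$ give
$$
G(b_m)\le G(mh)\le m^2Z,\qquad b_mR_m^2\le Q^2Z,\qquad e_j\le C\frac{G(b_j)}{j^3}\le Ch^3w(jh)^2\quad(j\ge1).
$$
Use (3.3) on the first $m$ cells and the last bound on the others. For some $C_1=C_1(\alpha)$,
$$
E_i\le C_1Z+C_1m\,(D_iZ)^{1/2}\qquad\text{for all }i\ge0. \tag{3.5}
$$

We use (3.5) as in Nash's proof of heat kernel decay [17]. If $E_k\le2C_1Z$, we are done. Otherwise $E_i>2C_1Z$ for all $i\le k$, and hence $D_i\ge E_i^2/(4C_1^2m^2Z)$. By (3.2),
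$$
\frac1{E_{i+1}}-\frac1{E_i}\ge\frac{E_i-E_{i+1}}{E_i^2}\ge\frac1{Cm^2Z}.
$$
Summing over $i<k$ and using $m^2\le8k$ gives $E_k\le CZ$.

*Lower bound.* By (2.5) and convexity, every mesh with $N$ cells satisfies
$$
E\ge w(1)^2h^2/12. \tag{3.6}
$$
Let $m_0=5Q\lceil\sqrt{k+1}\,\rceil$. If $3m_0>N$, then $x_k\ge1/(30Q)$. Hence $\mathcal I_k\le Ch^2w(1)^2$, and (3.6) suffices.

Otherwise consider $m=m_0,3m_0,9m_0,\dots$ with $3m\le N$. Lemma 3.6 gives $b_{3m}-b_m\ge mh$ and $b_{3m}\le3mh$ at iterate $k$. Therefore
$$
\sum_{j=m}^{3m-1}e_j\ge\frac{w(3mh)^2(mh)^3}{12(2m)^2}\ge\frac{h^2}C\int_{mh}^{3mh}w^2.
$$
For $m=m_0$, the middle expression is also at least $C^{-1}h^2(m_0h)\,w(x_k)^2$, because $x_k\le m_0h\le10Qx_k$. Summing over $m$ shows that $CE_k$ bounds the part of $\mathcal I_k$ coming from an interval $(0,x_*)$ with $x_*>1/3$. The remaining part is at most $27h^2w(1)^2$ and is covered by (3.6). ∎

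### 3.3. Continuum limit

By (2.1), $\Phi(x)=\int_0^xw^{2/3}$ is finite. Let $\mu$ solve $\mu_\tau=\frac14\mu_{\xi\xi}$ on $I$ with homogeneous Neumann conditions and initial value $w^{2/3}$:
$$
\mu(\xi,\tau)=\Phi(1)+\sum_{l\ge1}a_le^{-\pi^2l^2\tau/4}\cos(\pi l\xi),\qquad a_l=2\int_0^1w(x)^{2/3}\cos(\pi lx)\,dx.
$$
Set
$$
M(\xi,\tau)=\int_0^\xi\mu(\cdot,\tau),\qquad \mathcal E(\tau)=\frac1{12}\int_0^1\mu(\xi,\tau)^3d\xi.
$$
By the maximum principle, $M$ is the unique solution of $M_\tau=\frac14M_{\xi\xi}$ that is continuous on $[0,1]\times[0,\infty)$ and satisfies $M(\cdot,0)=\Phi$, $M(0,\cdot)=0$, and $M(1,\cdot)=\Phi(1)$.

**Theorem 3.8.** *Fix $w$ and $\tau>0$, and let $k=\lfloor\tau N^2\rfloor$. As $N\to\infty$, the iterates of (2.3) satisfy*
$$
\max_j\big|\Phi(b_j^{(k)})-M(jh,\tau)\big|\to0\qquad\text{and}\qquad N^2|u-u_n^{(k)}|_1^2\to\mathcal E(\tau).
$$

*Proof. Step 1: compactness.* For $t\ge0$, let $X_N(\cdot,t)$ be the piecewise linear function with value $b_j^{(\lfloor tN^2\rfloor)}$ at $jh$. By (3.2), it is $Q$-Lipschitz in $\xi$ and nonincreasing in $t$. Apply Helly's selection theorem at rational $\xi$. Every subsequence then has a further subsequence along which $X_N(\cdot,t)\to X(\cdot,t)$ uniformly for each $t\ge0$. The limit satisfies $\xi^Q\le X\le\xi$.

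Since $p_j\le0$, (3.1) gives $h_j-h_{j-1}\le4Qh^2/\varepsilon$ for $jh\ge\varepsilon$. Thus $X_N(\cdot,t)$ minus the interpolant of $2Q\xi^2/\varepsilon$ is concave on $[\varepsilon,1]$. Convergence of concave functions implies almost everywhere convergence of their derivatives. Hence, for each $t$, $\partial_\xi X_N\to X_\xi$ boundedly and almost everywhere.

*Step 2: the limit equation.* For $jh\ge\varepsilon$ we have $b_j\ge\varepsilon^Q$ and $h_{j-1},h_j\le Qh$. Taylor expansion of $L_j$ and $R_j$ gives, uniformly in such $j$ and in the iteration index,
$$
p_j=\frac{h_j-h_{j-1}}4+\frac{w'(b_j)}{12\,w_j}\big(h_j^2+h_{j-1}^2\big)+o(h^2).
$$
Multiply by $h\varphi(jh)$ with $\varphi\in C_c^\infty(I)$, sum by parts in $j$, and sum over the iterations. Dominated convergence yields
$$
\int_0^1(X(\xi,t)-\xi)\varphi\,d\xi=\int_0^t\!\!\int_0^1\Big(-\frac14X_\xi\varphi'+\frac{w'(X)}{6w(X)}X_\xi^2\varphi\Big)d\xi\,dt'.
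$$
So $X$ is weakly continuous in $t$. Being uniformly Lipschitz in $\xi$, it is continuous on $[0,1]\times[0,\infty)$. In the sense of distributions,
$$
X_t-\tfrac14X_{\xi\xi}=\frac{w'(X)}{6w(X)}X_\xi^2.
$$
The right-hand side is locally bounded. Interior regularity for the heat equation gives $X_t,X_{\xi\xi}\in L^2_{\rm loc}$, so the chain rule applies. Since $\Phi''/\Phi'=2w'/(3w)$,
$$
\big(\partial_t-\tfrac14\partial_\xi^2\big)\Phi(X)=\Phi'(X)X_\xi^2\Big(\frac{w'}{6w}-\frac{\Phi''}{4\Phi'}\Big)(X)=0.
$$
The function $\Phi(X)$ has the initial and boundary values of $M$, so $\Phi(X)=M$. The limit is thus independent of the subsequence, which proves the first assertion.

*Step 3: the error.* Let $m=\lceil\varepsilon N\rceil$. By (2.5) and Steps 1–2, at iterate $\lfloor tN^2\rfloor$,
$$
N^2\sum_{j\ge m}e_j\to\frac1{12}\int_\varepsilon^1w(X)^2X_\xi^3\,d\xi=\frac1{12}\int_\varepsilon^1\mu(\xi,t)^3d\xi,
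$$
boundedly in $t$. Hence $\liminf N^2E_k\ge\mathcal E(\tau)$.

It remains to exclude concentration of the error at the origin. Fix $0<\tau'<\tau$ and let $k'=\lfloor\tau'N^2\rfloor$. By (3.1) and (3.3),
$$
N^2S_m\le C\varepsilon^{-2}G(b_m)+C\big(N^4D\,G(b_m)\big)^{1/2}.
$$
Since $w$ is nonincreasing, $G\le\Phi^3$. At all iterates from $k'$ on, therefore,
$$
G(b_m)\le\Phi(b_m^{(k')})^3\to M(\varepsilon,\tau')^3\le\varepsilon^3\|\mu(\cdot,\tau')\|_\infty^3.
$$
Moreover, (3.2) gives $\int_{\tau'}^\tau N^4D_{\lfloor tN^2\rfloor}\,dt\le26N^2E_{k'}$, and this is bounded in $N$ by Theorem 3.7. So the average of $N^2S_m$ over $t\in[\tau',\tau]$ has upper limit $\mathcal O(\varepsilon)$, with a constant depending on $w$, $\tau'$, and $\tau$. Since $E_i$ is nonincreasing,
$$
\limsup N^2E_k\le\frac1{\tau-\tau'}\int_{\tau'}^\tau\mathcal E(t)\,dt+\mathcal O(\varepsilon).
$$
Let $\varepsilon\to0$ and then $\tau'\to\tau$. ∎

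**Corollary 3.9.** *Let $E^{\rm opt}$ be the infimum of $E$ over meshes with $N$ cells, and let $\mathbf b^*$ be the limit in Theorem 3.4. Then $N^2E^{\rm opt}$ and $N^2E(\mathbf b^*)$ both tend to $\Phi(1)^3/12$.*

*If $w$ is not constant and $\varepsilon>0$ is small, the first $k$ with $E_k\le(1+\varepsilon)E^{\rm opt}$ satisfies $k/N^2\to\tau_\varepsilon$, where*
$$
\tau_\varepsilon=\frac2{\pi^2}\log\frac1\varepsilon+\mathcal O_w(1)\qquad\text{as }\varepsilon\to0.
$$

*Proof.* By (2.5) and Hölder's inequality, $12N^2E\ge\big(\sum_jw_{j+1}^{2/3}h_j\big)^3$. Along meshes with $E\to0$ we have $\max_jh_j\to0$, so the sum tends to $\Phi(1)$. Conversely, $E^{\rm opt}\le E(\mathbf b^*)\le E_{\lfloor\tau N^2\rfloor}$ for every $\tau$, and $\mathcal E(\infty)=\Phi(1)^3/12$. This proves the first claim.

If $w$ is not constant, then $a_1>0$ by monotonicity. Thus $\mathcal E'=-\frac18\int_0^1\mu\mu_\xi^2<0$, and
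$$
12\,\mathcal E(\tau)=\Phi(1)^3+\tfrac32\Phi(1)a_1^2\,e^{-\pi^2\tau/2}(1+o(1))\qquad\text{as }\tau\to\infty.
$$
Define $\tau_\varepsilon$ by $\mathcal E(\tau_\varepsilon)=(1+\varepsilon)\mathcal E(\infty)$ and apply Theorem 3.8 on both sides of $\tau_\varepsilon$. ∎

## 4. Applications

### 4.1. Moving versus refining

As in [3], one iteration on $N$ cells costs $\mathcal O(N)$ operations, with an integral of $f$ over a cell counted as one operation. We measure the work needed for $u_n^{(k)}$ by $N(k+1)$.

**Corollary 4.1.** *Let $w=x^{a-2}$ with $1/2<a<3/2$. With constants depending on $a$,*
$$
|u-u_n^{(k)}|_1\asymp N^{-1}+N^{-(a-1/2)}(k+1)^{-(3-2a)/4},
$$
*and, for $W\ge2$,*
$$
\min_{N(k+1)\le W}|u-u_n^{(k)}|_1\asymp W^{-\max\{a-1/2,\;1/3\}}.
$$

*Proof.* Here $\mathcal I_k\asymp h^2x_k^{2a-3}$, which gives the first formula. With $K=\min\{k+1,N^2\}$, it can be written as
$$
|u-u_n^{(k)}|_1\asymp(NK)^{-(a-1/2)}K^{(6a-5)/4},\qquad 1\le K\le(NK)^{2/3}.
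$$
Since $NK\le W$, the lower bound in the second formula follows. It is attained by $k=0$ if $a\ge5/6$, and by $k+1=N^2$ if $a\le5/6$. ∎

Thus the optimal order $N^{-1}$ requires $k\gtrsim N^2$ iterations, and a fixed number of iterations gains only a constant factor. For $a>5/6$, every choice with $k\to\infty$ is asymptotically worse than spending the same work on a uniform mesh.

### 4.2. A cascadic BN method

Lemma 3.6 shows that the breakpoints travel slowly when distance is measured in cells. This suggests doing most of the iterations while the cells are large.

**Algorithm.** Fix $0<\eta\le\eta_\alpha$ and $N=2^K$. Start with the single cell $I$. For $\ell=1,\dots,K$:

1. Bisect every cell at its midpoint.
2. Starting with this mesh, generate $\nu_\ell=\lceil(3/2)^{K-\ell}\rceil$ successive iterates of $\mathbf b\mapsto\mathbf b+\eta\,\mathbf p(\mathbf b)$, counting the starting mesh as the first.
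3. Keep an iterate with the smallest value of $D$.

The choice $\eta=4/5$ is admissible for every $\alpha$, and no damping is needed for $\alpha\ge2/3$. The algorithm uses no marking strategy and no knowledge of the exponent.

Bisection divides $E$ by about four for smooth solutions, but by less near a singularity. The next lemma shows that a small Newton decrement restores the factor four.

**Lemma 4.2.** *Let $\hat{\mathbf b}$ be the bisection of an arbitrary mesh $\mathbf b$, and write $E=E(\mathbf b)$ and $D=D(\mathbf b)$. With $q=1-\kappa\alpha^2/16$ and $\vartheta=\kappa/768$,*
$$
E(\hat{\mathbf b})\le qE\qquad\text{and}\qquad 4E(\hat{\mathbf b})\le E+CE^{1-\vartheta}\Big(D+\frac{E^2}{w(1)^2}\Big)^{\vartheta}. \tag{4.1}
$$

*Proof.* The means of $u'$ on the two halves of a cell $(x,y)$ differ by at least $w(y)d/2$. Bisection therefore lowers $e$ by at least $w(y)^2d^3/16$. By (2.5), this proves the first inequality.

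For the second, let $\delta=(D/E+E/w(1)^2)^{1/8}$. We may assume $\delta\le1/4$, since otherwise the first inequality suffices. Call cell $j$ *coarse* if $h_j>\delta b_{j+1}$. Cell $0$ is coarse. Let $b_i$ be the right endpoint of the last coarse cell. By (2.5),
$$
w(1)^2b_i^3\le G(b_i)\le12\delta^{-3}E.
$$
Hence $b_i^3\le12\delta^5<\delta^3$, and there is a least index $m>i$ with $b_m\ge b_i/\delta$. Cell $m-1$ is not coarse, so $b_m\le2b_i/\delta$. By (2.1), $G(b_m)\le96\delta^{-6}E$. As $D\le\delta^8E$, we obtain $(D\,G(b_j))^{1/2}\le C\delta E$ for all $j\le m$.

For $i<j\le m$, set $\delta_j=h_{j-1}/b_j\le\delta$. By (2.4) and (2.5), $b_jR_j^2\le48e_{j-1}/\delta_j$. Thus (3.3) gives, with $\Gamma=C\delta E$,
$$
S_j-\Gamma\le\frac{48}{\kappa\delta_j}(S_j-S_{j-1}),
\qquad\text{that is,}\qquad
S_{j-1}-\Gamma\le\Big(1-\frac{\kappa\delta_j}{48}\Big)(S_j-\Gamma).
$$
Since $1-\kappa\delta_j/48\le(1-\delta_j)^{\kappa/96}=(b_{j-1}/b_j)^{\kappa/96}$, iterating yields
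$$
S_i\le\Gamma+(b_i/b_m)^{\kappa/96}E\le C\delta^{\kappa/96}E.
$$
No cell $j\ge i$ is coarse. By (2.1) and (2.5), its two halves contribute at most $w_j^2h_j^3/48\le(1-\delta)^{-3}e_j/4$. Therefore
$$
4E(\hat{\mathbf b})\le4S_i+(1-\delta)^{-3}E\le(1+C\delta^{\kappa/96})E,
$$
which is the second inequality. ∎

**Theorem 4.3.** *Under the Curvature Assumption, the cascadic method uses work $\sum_\ell2^\ell\nu_\ell\le6N$. The Ritz solution $u_n$ on its final mesh satisfies*
$$
|u-u_n|_1\le C\,\frac{w(1)}N\le C'\inf_{\mathbf c,\mathbf b}|u-v(\cdot;\mathbf c,\mathbf b)|_1,
$$
*where the infimum is over networks with $N$ cells, and $C$ and $C'$ depend only on $\alpha$ and $\eta$.*

*Proof.* The work is at most $N\sum_{i\ge0}\big((3/4)^i+2^{-i}\big)=6N$.

Let $A_\ell$ be the value of $E$ just after the bisection on level $\ell$. By Lemma 3.1, the mesh kept on that level satisfies $E\le A_\ell$ and $D\le13A_\ell/(\eta\nu_\ell)$. The first inequality in (4.1) and (2.5) give $A_\ell\le Cq^\ell w(1)^2$. The second then gives
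$$
4A_{\ell+1}\le A_\ell\Big(1+C(2/3)^{\vartheta(K-\ell)}+Cq^{\vartheta\ell}\Big),\qquad1\le\ell<K.
$$
The product of the factors in parentheses is bounded independently of $K$. Hence $4^KA_K\le Cw(1)^2$. The comparison with the best network follows from (3.6). ∎

The constants in this proof are not optimized.

### 4.3. The boundary penalty

In [3, 5], a Dirichlet condition at $x=1$ is imposed by replacing $-\beta v(1)$ in $J$ with $\frac\gamma2(v(1)-\beta)^2$. Let $u$ now denote the minimizer of this functional, which still satisfies $u''=w$. The $\mathbf c$-step again returns the interpolant of $u$, and the gradient in $\mathbf b$ is then the same as before. The only change is the Hessian block, which by [5] is
$$
\mathcal H_{22}=\operatorname{diag}(c_jw_j)+\gamma\,\hat{\mathbf c}\hat{\mathbf c}^T,\qquad\hat{\mathbf c}=(c_1,\dots,c_n)^T.
$$
If the rank-one term is dropped, the iteration is (2.3), and all the results above hold for every $\gamma$. If it is kept, Theorem 3.4 fails at the first step.

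**Proposition 4.4.** *Let $w=x^{\alpha-2}$ and $\gamma>0$. For large $N$, the first undamped step from the uniform mesh with the full block $\mathcal H_{22}$ moves $\asymp N^{1-\alpha}$ breakpoints beyond $x=1$. The constants depend on $\alpha$ and $\gamma$.*

*Proof.* Solving the rank-one system gives the step $p_j+\zeta/w_j$, where
$$
\zeta=-\frac{\gamma\sum_ic_ip_i}{1+\gamma\sum_ic_i/w_i}.
$$
On the uniform mesh, $c_i\asymp hw_i$ by (2.4), and $-Qh/i\le p_i\le0$ by (3.1). Also $p_1\le-h/4$, because $R_1=w_1h/\alpha$. Since $\sum_ii^{\alpha-3}<\infty$, we get $\zeta\asymp h^\alpha$.

The new breakpoint is $jh+p_j+\zeta(jh)^{2-\alpha}$. It is smaller than $1$ if $1-jh>\zeta$. For large $N$, it exceeds $1$ if $1-jh<\zeta/2$. The number beyond $1$ therefore has order $\zeta/h\asymp N^{1-\alpha}$. ∎

## 5. Conclusion

For the problems considered here, the undamped BN method converges from the uniform mesh to an asymptotically optimal network, without sorting or redistribution. It acts as a heat flow on the mesh, so $k$ iterations move the breakpoints by at most $\mathcal O(\sqrt k)$ initial cell widths. On a single level it therefore needs work of order $n^3$ to resolve a power singularity with $n$ neurons. In a cascade it needs only $\mathcal O(n)$.

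The proofs use a constant diffusion coefficient, no reaction term, and monotone curvature of one sign. They do not cover inflection points or least-squares approximation, and the constants are not uniform over thin exponential layers. The transient of the penalized method with random redistribution also remains open.
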